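# An Integrality Gap Above Two for the Network Restoration Problem with All Q-Subset Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Magnanti and Wang proved that the cutset capacity and $Q$-subset inequalities describe the convex hull of the network restoration problem across a single cut. We study the strength of the linear program that imposes these inequalities on every cut of a network. We construct planar networks, with all demands equal to 0 or 1, showing that its integrality gap is at least $60/29>2$. Thus no family of inequalities derived from single cuts can recover the factor 2 that cut inequalities guarantee in survivable network design. For 0–1 demands, we also prove that the gap is at most $50/17<3$. Both bounds carry over to the knapsack-cover relaxation of $(1,1)$-flexible graph connectivity.

## 1. Introduction

When a link of a telecommunication network fails, line restoration reroutes its traffic between the two ends of the link, using spare capacity installed in advance. The *network restoration problem* asks for the cheapest integral spare capacities that make this possible after any single failure. Cutting plane methods for the problem rely on inequalities derived from one cut at a time, so it is useful to know how good a bound such inequalities can give.

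Balakrishnan, Magnanti, Sokol and Wang [3] and Bienstock and Muratore [5] developed inequalities of this kind. Magnanti and Wang [15] settled the single-cut problem. They introduced the *$Q$-subset inequalities* and proved that these complete the description of the convex hull for two nodes joined by parallel edges. They suggested that the inequalities might therefore be strong in general networks as well. Chekuri et al. [9] later gave constant-factor approximations for closely related backup allocation models.

The natural benchmark is a factor of 2. Jain [14] proved this bound on the integrality gap of the cut formulation of survivable network design. The cut formulation of the restoration problem misses the benchmark for a simple reason, which the $Q$-subset inequalities remove (Remark 1). One might expect them to bring the gap back to 2.

We show that they do not.

* The integrality gap with all $Q$-subset inequalities is at least $60/29\approx2.069$, even for planar networks with 0–1 demands (Theorem 3.1). Our fractional solution lies in the convex hull of every single-cut problem. Any inequality that cuts it off must use several cuts together.
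* For 0–1 demands, the gap is at most $50/17\approx2.941$, and a polynomial time algorithm achieves this ratio (Theorem 4.1).

The closest earlier work concerns *flexible graph connectivity*, introduced by Adjiashvili, Hommelsheim and Mühlenthaler [1]. It corresponds to 0–1 demands in which the demand edges connect all the nodes. These authors found a gap of $8/3$ for a weaker relaxation that omits the cutset capacity inequalities. Chandrasekaran, Jiang and Kalathur [7] give gaps for another weaker, multi-tier formulation. The stronger relaxations of Chekuri and Jain [10] and of Ibrahimpur and Végh [13] coincide with ours in the basic case; see [8] for a strengthening with larger connectivity parameters.

For this stronger relaxation, the best bounds we know of were 2 and 4. They come from spanning trees and from Jain's theorem, respectively, and we improve both. Boyd, Cheriyan, Haddadan and Ibrahimpur [6] gave a 2-approximation for flexible graph connectivity relative to the integer optimum. Our example shows that this guarantee cannot hold relative to the linear program.

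Section 2 describes the model and its relaxation. Section 3 constructs the example, and Section 4 proves the upper bound. Section 5 transfers both results to flexible graph connectivity. Section 6 states what remains open.

## 2. Problem Description

### 2.1. Integer programming model

We use the model of [15]. The network $G=(N,E)$ is undirected and may have parallel edges. Each edge $e$ has an integer demand $d_e\ge0$ and a cost $c_e\ge0$ per unit of spare capacity. One edge fails at a time. There is one facility type, of capacity 1, and there are no existing spare capacities or routing costs.

For $\emptyset\ne S\subsetneq N$, the *cutset* $\delta(S)$ consists of the edges with exactly one end in $S$. We write $y(K)=\sum_{e\in K}y_e$.

**Model (NRP).** Minimize $cy$ over nonnegative integer vectors $y$ that satisfy the cutset capacity inequalities

$$y(K\setminus\{e\})\ge d_e\qquad\text{for every cutset }K\text{ and every }e\in K.\tag{2.1}$$

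We assume throughout that this model is feasible.

Let $Q$ be a subset of a cutset $K$ with $q=|Q|\ge2$. Let $r_Q\in\{1,\dots,q-1\}$ be congruent to $d(Q)$ modulo $q-1$. The $Q$-subset inequality is

$$r_Q\,y(Q)+(r_Q+1)\,y(K\setminus Q)\ge r_Q\left\lceil \frac{d(Q)}{q-1}\right\rceil.\tag{2.2}$$

**Model (QLP).** Minimize $cy$ over nonnegative real vectors $y$ that satisfy all the inequalities (2.1) and (2.2).

The *integrality gap* on a class of instances is the supremum of the ratio between the optimal values of (NRP) and (QLP).

For a cutset $K$, let $P_K$ be the convex hull of the vectors in $\mathbb Z_+^K$ that satisfy (2.1) for this one cutset. The inequalities (2.2) are valid for $P_K$. Together with (2.1) and nonnegativity, they describe it [15, Theorems 3.1 and 5.2]. Our proofs use only their validity.

### 2.2. Zero–one demands

From now on every demand is 0 or 1. This case also models a facility large enough to carry any one demand. We call an edge *working* if its demand is 1 and *idle* otherwise. Let $W$ and $I$ denote the sets of working and idle edges.

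An edge set $F$ is *feasible* if the ends of each working edge $e$ are connected in $F\setminus\{e\}$. A nonnegative integer vector satisfies (2.1) exactly when its support is feasible. Every superset of a feasible set is feasible, and no working edge is a bridge of a feasible set.

**Lemma 2.1.** *For 0–1 demands and $y\ge0$, the following are equivalent.*

*(i) $y$ is feasible for (QLP).*

*(ii) Every cutset $K$ that contains a working edge satisfies*

$$y(K\setminus\{e\})\ge1\quad\text{for all }e\in K\cap W,\tag{2.3}$$

$$y(K\cap W)+2y(K\cap I)\ge2.\tag{2.4}$$

*(iii) The restriction of $y$ to each cutset $K$ lies in $P_K$.*

**Proof.** (i) ⇒ (ii). Put $Q=K\cap W$. If $q\ge2$, then $r_Q=1$ and (2.2) becomes (2.4). If $q=1$, then (2.3) implies (2.4).

(ii) ⇒ (iii). The polyhedron $P_K$ is closed under increasing coordinates, and it is the nonnegative orthant if $Q=\emptyset$. It contains the incidence vector of each idle edge of $K$ and of each pair of working edges of $K$.

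We may thus assume that $Q\neq\emptyset$ and $\lambda=1-y(K\cap I)>0$. Define $x_e=\min\{1,y_e/\lambda\}$ for $e\in Q$. Then $x(Q)\ge2$. This follows from (2.3) if some $x_e=1$, and from (2.4) otherwise.

Hence $x$ dominates a point of $\{x'\in[0,1]^Q:x'(Q)=2\}$, which is a convex combination of pairs of working edges. Give these pairs total weight $\lambda$, and give each idle edge $e\in K$ weight $y_e$. The result is a point of $P_K$ dominated by $y$.

(iii) ⇒ (i). Both (2.1) and (2.2) are valid for $P_K$. ∎

**Remark 1.** Without (2.2), a gap above 2 follows from a known result. The cut relaxation of the minimum cost 2-edge-connected spanning multigraph problem has gap at least $6/5$ [2]. Given a solution $x$ of that relaxation, replace each edge $e$ by $h$ parallel working edges, each of value $x_e/(2h-2)$. This vector satisfies (2.1), and its cost tends to $cx/2$ as $h$ grows. So the gap of (2.1) alone is at least $12/5$. For $h>2$, however, the vector violates (2.4) on every cut that is tight for $x$.

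## 3. A Family of Networks with Gap Above Two

### 3.1. The construction

Fix integers $k,m\ge2$. The network $G_{k,m}$ consists of $m$ *chains* attached to a *frame*. We define a fractional solution $y$ along with the network.

A chain has nodes $a_1,b_1,\dots,a_k,b_k$. Its *terminals* are $a_1$ and $b_k$. Table 3.1 lists its edges.

| Name | Ends | Range | Demand | Cost | Value of $y$ |
|---|---|---|---|---|---|
| free edge | $a_ib_i$ | $1\le i\le k$ | 1 | 0 | $1$ |
| patch edge | $a_ib_i$ | $1\le i\le k$ | 0 | 1 | $3/8$ if $i\in\{1,k\}$, otherwise $1/4$ |
| two paired edges | $b_ia_{i+1}$ | $1\le i<k$ | 1 | 1 each | $1/4$ each |
| two skip edges | $a_ia_{i+1}$ and $b_ib_{i+1}$ | $1\le i<k$ | 0 | 2 each | $1/8$ each |

*Table 3.1: The edges of a chain*

We call the four edges between $\{a_i,b_i\}$ and $\{a_{i+1},b_{i+1}\}$ *joint $i$* of the chain.

Write $s_j,t_j$ for the terminals of chain $j$. The frame consists of these terminals and the *rail nodes* $u_0,\dots,u_m$ and $v_0,\dots,v_m$, with the identifications $u_0=v_0$ and $u_m=v_m$. It thus has $4m$ nodes. For $j=1,\dots,m$, it contains the triangles $u_{j-1}u_js_j$ and $v_{j-1}v_jt_j$.

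Each side of a triangle consists of two parallel edges, both of cost $4k$. One is idle and has value $1/4$. The other is working and has value 0.

```
 ... u(j-1) ------ u(j) ------ u(j+1) ...
          \       /    \       /
            s(j)         s(j+1)
             |             |
          chain j      chain j+1
             |             |
            t(j)         t(j+1)
          /       \    /       \
 ... v(j-1) ------ v(j) ------ v(j+1) ...
```

*Figure 3.1: Part of the frame*

A chain is a strip of triangles with some parallel edges, so $G_{k,m}$ is planar. Its working edges connect all its nodes.

**Theorem 3.1.** *On $G_{k,m}$, the vector $y$ is feasible for (QLP) and costs at most $29km/4$. Every solution of (NRP) costs at least $15km-4k-4m$. Consequently, the integrality gap of (QLP) is at least $60/29$, even for planar networks with 0–1 demands.*

The idea is as follows. A chain has fractional cost about $5k/4$, and restoring it internally costs about $3k$. The fractional solution needs half a unit of outside capacity between the terminals. An integral outside path, however, would lower the integer cost of the chain to about $k$. The frame supplies the half unit, and it makes such paths cost as much as they save.

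We prove the theorem through three lemmas.

### 3.2. The fractional solution

**Lemma 3.2.** *The vector $y$ satisfies (2.3) and (2.4) on every cutset.*

**Proof.** We first examine the frame and a single chain.

*The frame.* Replace each chain by an edge $s_jt_j$ of value $1/2$, called a *rung*. We claim that every cut of the resulting graph has value at least 1.

A triangle whose nodes are split by the cut contributes $1/2$. The $2m$ triangles form a ring along the rail nodes, so a cut that splits the rail nodes splits at least two triangles. Any other cut separates some terminal, say $s_j$, from all the rail nodes. It then splits the triangle of $s_j$, and it either splits the triangle of $t_j$ or contains the rung $s_jt_j$. This proves the claim.

*A chain with no free edge in the cut.* Each pair $\{a_i,b_i\}$ lies on one side, so the cut meets the chain in whole joints. Define

$$g(K)=y(K\cap I)+\tfrac12\,y(K\cap W).$$

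Each joint contributes $1/2$ to $g$. Thus the chain contributes at least $1/2$ if its terminals are separated. It contributes at least 1 if the chain is split but its terminals are on the same side.

*A chain with exactly one free edge $a_ib_i$ in the cut.* We bound the $y$-value of the other cut edges of the chain.

Suppose $i>1$. If $\{a_{i-1},b_{i-1}\}$ is on the side of $a_i$, then joint $i-1$ contributes $1/8$. Otherwise it contributes $5/8$. Any earlier joint in the cut contributes $3/4$. So the joints to the left of the free edge contribute at least $1/8$, and at least $5/8$ if $a_1$ is separated from $a_i$.

Symmetrically, if $i<k$, the joints to the right contribute at least $1/8$, and at least $5/8$ if $b_k$ is separated from $b_i$. The patch edge contributes $1/4$. When $i\in\{1,k\}$, it also supplies the $1/8$ of the missing side.

The total is therefore at least $1/2$. If the terminals are on the same side, then $a_1$ is separated from $a_i$ or $b_k$ is separated from $b_i$. In that case the total is at least $1/4+1/8+5/8=1$.

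Now let $K$ be any cutset of $G_{k,m}$.

*Case 1. $K$ contains no free edge.* If $K$ splits the frame nodes, the claim about the frame gives $g(K)\ge1$. Otherwise $K$ splits a chain without separating its terminals, and again $g(K)\ge1$. This is (2.4).

A working edge $e\in K$ either has value 0 or has a parallel working edge of equal value. Hence $y_e\le\frac12y(K\cap W)$, and so $y(K\setminus\{e\})\ge g(K)\ge1$. This is (2.3).

*Case 2. $K$ contains exactly one free edge $f$.* If the terminals of the chain of $f$ are on the same side, that chain alone gives $y(K\setminus\{f\})\ge1$. Otherwise $K$ splits the frame nodes, and every chain with separated terminals contributes at least $1/2$ to $y(K\setminus\{f\})$. The claim about the frame then gives $y(K\setminus\{f\})\ge1$. Since $y_f=1$, both (2.3) and (2.4) follow.

*Case 3. $K$ contains at least two free edges.* These edges alone satisfy (2.3) and (2.4). ∎

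### 3.3. The integer solutions

Let $F$ be a feasible edge set. Since the working edges connect all nodes, so does $F$. We may assume that $F$ contains all the free edges, because they cost nothing.

We say that a chain is *traversed* if some cycle of $F$ has edges both inside and outside it. All cycles are simple, and two parallel edges form a cycle.

**Lemma 3.3.** *The edges of $F$ in any chain cost at least $k-2$. If the chain is not traversed, they cost at least $3k-4$.*

**Proof.** If $F$ missed two joints of a chain, the nodes between them would be disconnected from the frame. So $F$ meets at least $k-2$ joints, which proves the first statement.

Suppose the chain is not traversed. Then every working edge of $F$ in the chain lies on a cycle of $F$ inside the chain. Such a cycle uses an even number of edges of each joint. Consequently $F$ cannot meet a joint in just one paired edge, and it pays at least 2 in every joint that it meets.

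We find one further unit of cost for each free edge $a_ib_i$. If the parallel patch edge is in $F$, it supplies this unit. Otherwise take a cycle of $F$ through the free edge. Deleting $a_i$ and $b_i$ from this cycle leaves a path with at least one node. That path lies entirely to the left or entirely to the right of $\{a_i,b_i\}$. So one of the following holds:

* $F$ contains the skip edge $b_{i-1}b_i$ and another edge of joint $i-1$;
* $F$ contains the skip edge $a_ia_{i+1}$ and another edge of joint $i$.

Assign the free edge to this skip edge. Different free edges are assigned to different skip edges. In a joint with one assigned skip edge, $F$ pays at least 3. In a joint with two, it pays at least 4. The total cost is therefore at least $2(k-2)+k$. ∎

The *skeleton* of $F$ is the following graph on the $4m$ frame nodes. It contains the frame edges of $F$. It also contains the rung $s_jt_j$ whenever $F$ connects $s_j$ to $t_j$ inside chain $j$. The skeleton is connected, so it has $4m-1+\mu$ edges for some integer $\mu\ge0$.

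**Lemma 3.4.** *At most $2\mu$ chains are traversed.*

**Proof.** The rung of a traversed chain lies on a cycle of the skeleton. It therefore lies on one of the $\mu$ fundamental cycles of a fixed spanning tree. It suffices to show that no cycle contains three rungs.

Suppose a cycle contains rungs $i<j<l$. Deleting rungs $i$ and $l$ leaves two node-disjoint paths, each joining an end of rung $i$ to an end of rung $l$. Each of the pairs $\{u_{j-1},v_{j-1}\}$ and $\{u_j,v_j\}$ separates these two rungs. So each path contains exactly one node of each pair.

The path through rung $j$ contains a rail neighbor of $s_j$ and a rail neighbor of $t_j$. These belong to different pairs, so by symmetry we may take them to be $u_{j-1}$ and $v_j$. The other path then joins $v_{j-1}$ to $u_j$ while avoiding $u_{j-1}$, $v_j$, $s_j$ and $t_j$. But deleting these four nodes separates $v_{j-1}$ from $u_j$, a contradiction. ∎

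**Proof of Theorem 3.1.** Lemmas 2.1 and 3.2 show that $y$ is feasible for (QLP). Its cost on the frame is $6m\cdot4k\cdot\frac14=6km$. Its cost on each chain is $(k+1)/4+(k-1)<5k/4$. The total is at most $29km/4$.

The skeleton of $F$ has at most $m$ rungs, so $F$ contains at least $3m-1+\mu$ frame edges. By Lemma 3.3, a chain costs at least $3k-4$ if it is not traversed, and at least $(3k-4)-2k$ if it is. Lemma 3.4 now gives

$$c(F)\ \ge\ 4k(3m-1+\mu)+m(3k-4)-2k\cdot2\mu\ =\ 15km-4k-4m.$$

For $m=k$, the ratio of the two optimal values is at least $(60k-32)/(29k)$. This exceeds 2 for $k\ge17$ and tends to $60/29$. ∎

**Remark 2.** Parallel edges are not essential. Replace each edge by a copy of itself in series with an idle edge of cost 0 and value 1. A cutset containing a new idle edge satisfies (2.3) and (2.4), and the other cutsets are those of $G_{k,m}$. So the theorem also holds for simple planar networks.

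## 4. An Upper Bound for Zero–One Demands

We split the cost of a vector $y$ into

$$c_I(y)=\sum_{e\in I}c_ey_e\qquad\text{and}\qquad c_W(y)=\sum_{e\in W}c_ey_e.$$

We call a feasible edge set $F$ an *$(\alpha,\beta)$-solution* if $c(F)\le\alpha\,c_I(y)+\beta\,c_W(y)$ for every $y$ that is feasible for (QLP).

**Theorem 4.1.** *For any network with 0–1 demands, we can find in polynomial time*

*(i) a $(4,2)$-solution;*

*(ii) an $(\alpha,\beta)$-solution, for any rational $\alpha,\beta$ with $2\le\alpha\le3$ and $1/\alpha+2/\beta=1$; and*

*(iii) a feasible set that costs at most $50/17$ times the optimal value of (QLP).*

Part (i), and part (ii) with $(\alpha,\beta)=(2,4)$, show that the gap is at most 2 whenever all idle edges or all working edges have cost zero. A gap above 2 requires costs on both kinds of edge.

Part (i) is Algorithm A of [1], analyzed against the linear program. The ideas of rescaling one kind of edge and keeping the best of several solutions also appear in [1]. The new ingredient is (ii). It adapts the single-phase primal-dual method of Beyer, Chimani and Spoerhase [4] for 2-edge-connected spanning subgraphs, which follows the scheme of Goemans and Williamson [12]. See [11] for a recent improvement for that problem. Our analysis must also handle idle edges and demands that do not connect all nodes.

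### 4.1. The primal-dual algorithm

Let $A\subseteq E$. Delete from $(N,A)$ all bridges that are working edges, and call the remaining components *cells*. The deleted bridges form a forest on the cells. A cell $S$ is *active* if

* it is a leaf of this forest, or
* it is isolated in the forest and $\delta(S)$ contains a working edge of $G$.

Let $n(A)$ be the number of active cells. We call a cutset $K$ *deficient* for $A$ if it contains a working edge $e$ such that $K\setminus\{e\}$ contains no edge of $A$. Thus $A$ is feasible exactly when no cutset is deficient.

**Lemma 4.2.** *If $\delta(S)$ is deficient for $A$, then $S$ is a union of cells and contains an active cell.*

**Proof.** The set $\delta(S)\cap A$ is empty or consists of one working bridge, so $S$ is a union of cells.

If there is such a bridge, then $S$ contains the whole part of its tree on one side of it, and this part includes a leaf. Otherwise $S$ is a union of trees of the forest, and some working edge leaves $S$. The tree containing the end of this edge in $S$ either has a leaf or is an isolated active cell. ∎

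We define a vector $\ell^A$ as follows. For $e\in A$, set $\ell^A_e=0$. For $e\notin A$, each active cell $S$ with $e\in\delta(S)$ makes a contribution to $\ell^A_e$. The contribution is $1/2$ if $S$ is isolated and $e$ is working, and it is 1 otherwise.

Add (2.3) for each leaf and its bridge to one half of (2.4) for each isolated active cell. This gives

$$\ell^Ay\ge n(A)\qquad\text{for every }y\text{ feasible for (QLP)}.\tag{4.1}$$

**Algorithm PD**

1. Set $c'_e=\alpha c_e$ for idle edges and $c'_e=\beta c_e$ for working edges. Set $\bar c=c'$ and $A=\emptyset$.
2. While $n(A)>0$, choose an edge $e$ with $\ell^A_e>0$ that minimizes $\varepsilon=\bar c_e/\ell^A_e$. Replace $\bar c$ by $\bar c-\varepsilon\ell^A$, and add $e$ to $A$.
3. Examine the edges of $A$ in the reverse order of their addition. Delete each edge whose removal leaves a feasible set. Return the remaining set $F$.

Inequality (4.1) shows that an edge is always available in Step 2. Lemma 4.2 shows that $A$ is feasible when that step ends.

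### 4.2. Analysis

Put $\sigma=1/\alpha$ and $\omega=1/\beta$. The conditions in Theorem 4.1(ii) become

$$\sigma+2\omega=1,\qquad \omega\le\sigma\le2\omega.$$

**Lemma 4.3.** *Let $B\subseteq E\setminus A$ be minimal such that $A\cup B$ is feasible. Then*

$$\sigma\,\ell^A(B\cap I)+\omega\,\ell^A(B\cap W)\le n(A).$$

**Proof.** Contract the cells of $A$ in the graph $(N,A\cup B)$. Call the working bridges of $A$ *old* edges and the edges of $B$ *new* edges.

For each new edge $b$, minimality gives a cutset that is deficient for $(A\cup B)\setminus\{b\}$. We call it a *witness* of $b$. It contains $b$ and at most one other edge of $A\cup B$, and that other edge is working. A witness is also deficient for $A$, so it splits no cell.

Give each end of each new edge a *weight*:

* $\sigma$, for an end of an idle edge in an active cell;
* $\omega$, for an end of a working edge in a leaf;
* $\omega/2$, for an end of a working edge in an isolated active cell;
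* 0, for an end in an inactive cell.

We must show that the total weight is at most $n(A)$.

*Step 1. Reduction to a cactus.* Contract each class of cells that are pairwise joined by three edge-disjoint paths, and discard loops. Every cut with at most two edges survives. In particular, all witnesses and all new edges survive.

No two vertices of the resulting graph are joined by three edge-disjoint paths. So each of its blocks is a bridge or a cycle. Finally, contract each cycle that consists only of old edges. The remaining blocks are of three kinds.

* A *bridge*. It is new and idle, because $A\cup B$ is feasible.
* A *mixed cycle*, which has both old and new edges.
* A *new cycle*, which has only new edges.

A new cycle has at least two working edges. Indeed, the witness of any of its edges must contain a second edge of the cycle, and that edge is working. The witness of this working edge supplies another.

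Root each component at any vertex. The *top* of a block is its vertex nearest the root. Each non-root vertex $U$ is a non-top vertex of exactly one block. We call the one or two edges of this block at $U$ the *parent edges* of $U$. The blocks with top $U$ are its *child blocks*.

Let $D(U)\subseteq N$ consist of the nodes in $U$ and in all vertices below it. The edges of $A\cup B$ that leave $D(U)$ are exactly the parent edges of $U$.

*Step 2. The induction hypothesis.* For a non-root vertex $U$, define $\nu(U)$ by the following table.

| Parent edges of $U$ | $\nu(U)$ |
|---|---|
| a bridge | $2\omega$ |
| one old edge and one new edge | $2\omega$ |
| two new working edges | $2\omega$ |
| one new working edge and one new idle edge | $\omega$ |
| two old edges, or two new idle edges | $0$ |

If $\nu(U)>0$, then $\delta(D(U))$ is deficient for $A$. This is immediate when $U$ has two parent edges. Suppose instead that its parent edge is a bridge $b$. By minimality, there is a working edge $e$ such that every path in $(A\cup B)\setminus\{e\}$ between its ends uses $b$. Such a path exists, so $e$ leaves $D(U)$, while no edge of $A$ does.

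By Lemma 4.2, then, $D(U)$ contains an active cell whenever $\nu(U)>0$.

Let $R(U)$ be the number of active cells in $D(U)$ minus the total weight of the ends in $D(U)$. For a block $C$, let $R(C)$ be the sum of $R$ over its non-top vertices. Let $\tau(C)$ be the weight of the ends of its edges at its top. Let $n_U$ count the active cells in $U$, and let $\pi(U)$ be the weight of the ends of the parent edges at $U$. Then

$$R(U)=n_U-\pi(U)+\sum_{C\text{ child block of }U}\bigl(R(C)-\tau(C)\bigr).\tag{4.2}$$

We prove two statements together, working upward toward the roots.

(a) $R(U)\ge\nu(U)$ for every non-root vertex $U$.

(b) $R(C)\ge\max\{2\omega,\tau(C)\}$ for every block $C$. If $C$ is a mixed cycle, then also $R(C)-\tau(C)\ge2\omega-\sigma$.

*Step 3. Blocks.* Assume (a) for the non-top vertices of $C$.

If $C$ is a bridge, then $R(C)\ge2\omega\ge\sigma\ge\tau(C)$.

If $C$ is a mixed cycle, then an old edge meets a new edge at two or more of its vertices. If the top is one of these vertices, then $R(C)\ge2\omega$ and $\tau(C)\le\sigma$. Otherwise $R(C)\ge4\omega$ and $\tau(C)\le2\sigma$. Either case gives (b).

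If $C$ is a new cycle, its working edges have at least four ends. Suppose $j\le2$ of these ends are at the top. Then $R(C)\ge(4-j)\omega$ and $\tau(C)\le j\omega+(2-j)\sigma$. Hence $R(C)\ge2\omega$ and

$$R(C)-\tau(C)\ge(2-j)(2\omega-\sigma)\ge0.$$

*Step 4. Vertices.* Assume (b) for the child blocks of $U$.

Suppose $n_U=0$. Then all ends at $U$ have weight zero, so $R(U)=\sum_C R(C)\ge0$. If $\nu(U)>0$, there is an active cell below $U$. So $U$ has a child block, and $R(U)\ge2\omega$.

Suppose $n_U\ge1$. Equation (4.2) gives $R(U)\ge1-\pi(U)$. This settles three cases:

* With at most one new parent edge, $R(U)\ge1-\sigma=2\omega$.
* With two new idle parent edges, $R(U)\ge1-2\sigma\ge0$.
* With one new idle and one new working parent edge, $R(U)\ge1-\sigma-\omega=\omega$.

It remains to consider two new working parent edges. If $n_U\ge2$, then $R(U)\ge2-2\omega\ge2\omega$. If the only active cell in $U$ is isolated, then $R(U)\ge1-\omega\ge2\omega$.

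Finally, suppose the only active cell in $U$ is a leaf. Its tree has a second leaf, which lies outside $U$. So an old edge leaves $U$. This edge is not a parent edge, and it therefore belongs to a child block that is a mixed cycle. By (b) and (4.2),

$$R(U)\ge1-2\omega+(2\omega-\sigma)=2\omega.$$

This proves (a) and (b). A root has $\pi(U)=0$, so (4.2) gives $R(U)\ge0$ there. Summing over the roots proves the lemma. ∎

**Proof of Theorem 4.1.** (i) We use Jain's theorem [14] in the following form. Suppose a multigraph has nonnegative edge costs and integer edge-connectivity requirements between pairs of nodes. Consider the cut relaxation with edge variables in $[0,1]$. If it is feasible, then a subgraph that meets the requirements and costs at most twice its optimal value can be found in polynomial time.

Duplicate every idle edge, and require two edge-disjoint paths between the ends of each working edge. Given $y$ feasible for (QLP), assign $\min\{1,y_e\}$ to each copy of $e$.

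Consider a cutset that contains a working edge. If it has an idle edge with $y_e\ge1$, the two copies of that edge give value 2. If it has a working edge with $y_e\ge1$, then (2.3) gives value at least 2. Otherwise (2.4) does.

The cut relaxation thus has value at most $2c_I(y)+c_W(y)$, and Jain's subgraph costs at most $4c_I(y)+2c_W(y)$. After duplicate edges are merged, it is a feasible set.

(ii) Let $A_t$ be the set $A$ at the start of iteration $t$ of Step 2, and let $\varepsilon_t$ be the step length. Then

$$c'\ge\sum_t\varepsilon_t\,\ell^{A_t},$$

with equality on every edge that the algorithm adds.

When Step 3 examines an edge $e\in F\setminus A_t$, the current set contains $A_t\cup F$. Since $e$ is kept, $(A_t\cup F)\setminus\{e\}$ is infeasible. So Lemma 4.3 applies to $A_t$ and $B=F\setminus A_t$. Together with (4.1), it gives

$$c(F)=\sum_t\varepsilon_t\Bigl(\sigma\,\ell^{A_t}(F\cap I)+\omega\,\ell^{A_t}(F\cap W)\Bigr)\le\sum_t\varepsilon_t\,n(A_t)\le\sum_t\varepsilon_t\,\ell^{A_t}y\le c'y.$$

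The last quantity is $\alpha\,c_I(y)+\beta\,c_W(y)$. Step 2 has at most $|E|$ iterations, so the algorithm runs in polynomial time.

(iii) Let $F_1$ be a $(5/2,10/3)$-solution from (ii), and let $F_2$ be a $(4,2)$-solution from (i). The cheaper of the two costs at most

$$\tfrac{12}{17}\,c(F_1)+\tfrac5{17}\,c(F_2)\le\tfrac{50}{17}\bigl(c_I(y)+c_W(y)\bigr)$$

for every $y$ feasible for (QLP). ∎

**Remark 3.** The vector of Section 3 has $c_I(y)\le27km/4$ and $c_W(y)\le km/2$. So $(\alpha,\beta)$-solutions can exist in all networks with 0–1 demands only if $27\alpha+2\beta\ge60$. If idle edges are charged Jain's factor $\alpha=2$, the best factor for working edges lies between 3 and 4.

## 5. Flexible Graph Connectivity

In $(1,1)$-flexible graph connectivity, each edge of a connected graph is *safe* or *unsafe*. We seek a cheapest edge set that has a safe edge or two unsafe edges in every cutset.

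Regard safe edges as idle and unsafe edges as working. The relaxation of [10] and the knapsack-cover relaxation of [13] then both consist of (2.3) and (2.4) for every cutset, together with $0\le y\le1$.

**Corollary 5.1.** *The integrality gap of this relaxation lies between $60/29$ and $50/17$. The lower bound persists after adding every inequality that is valid for the 0–1 solutions of a single cut.*

**Proof.** Every cutset of $G_{k,m}$ contains a working edge, so the two problems have the same feasible sets on this network. By the proof of Lemma 2.1, the restriction of $y$ to any cutset dominates a convex combination of 0–1 solutions for that cutset. These solutions are closed under adding edges, and $y\le1$. So the restriction lies in their convex hull, and Theorem 3.1 gives the lower bound.

For the upper bound, add a working edge parallel to each safe edge, with the same cost. Every cutset now contains a working edge. Extend a solution of the relaxation by zero on the added edges. It satisfies (2.3) for these edges because (2.4) implies $y(K)\ge1$. It is therefore feasible for (QLP). Apply Theorem 4.1(iii), and replace each added edge in the result by its safe counterpart. ∎

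## 6. Conclusion

The $Q$-subset inequalities give everything that can be derived from a single cut, yet they leave an integrality gap of at least $60/29$. For 0–1 demands, the gap lies in the interval $[60/29,\,50/17]$, and so strictly between 2 and 3.

We have not determined its exact value, and our upper bound does not cover general demands. It also remains open whether the convex hulls of three-node aggregations, or of aggregations to any fixed number of nodes, reduce the gap to 2.
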